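# Learning One Parameter Is Nearly as Hard as Completing the Record: Worst-Case Limits of Non-smooth Learning on Incomplete Observations

Claude

*Autonomous unpublished manuscript*

***Abstract*—The FINE framework of Fu et al. learns in two stages. Every node first completes an $M$-dimensional record from noisy partial observations, and the network then minimizes a non-smooth convex loss evaluated at that record. We ask how much can be gained by skipping the first stage when only one real parameter is to be learned. We compare minimax errors at confidence $3/4$, for known noise laws, unrestricted messages and computation, and the worst convex loss that is 1-Lipschitz in the record. For any independent time-invariant noise, any norm and any bounded record set, a node that can learn every such loss to accuracy $\delta$ in $T$ rounds can complete the record to accuracy $O(\delta\log M)$ in $O(T\log M)$ rounds. For Gaussian noise and records ranging over a ball of an arbitrary norm, the two errors agree up to an absolute constant, at every node and every time. Finally, we construct a non-Gaussian noise for which, after a single observation, learning is easier than completion by a factor of order $\sqrt M$.**

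## I. Introduction

In a crowdsensing network each device sees a noisy fragment of a large record, while the quantity of interest is often a single number. FINE [1] handles this situation by estimating the whole record at every node and then running distributed dual averaging on the estimated losses. Its error therefore has an optimization part and a sampling part. Limits on the optimization part have been studied extensively [3], [4]. This paper concerns the sampling part.

Completing $M$ entries in order to choose one number looks wasteful. For a linear statistic it is wasteful, and for sufficiently smooth statistics bias correction does much better than substituting an estimated record [5], [6]. FINE, however, is designed for non-smooth losses. Can a different architecture improve on its two stages for that class?

There are two difficulties. First, the noise law, the sensing matrices and the record set are general, so there is no formula for the completion error with which to compare. A union bound over candidate records relates the two tasks only at the cost of a factor of order $M$ in time. Second, heterogeneous sensors spread the record error over many scales, and an argument at one scale misses part of it even for Gaussian noise.

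Our contributions are as follows.

- We reduce record completion to one-parameter learning, losing a factor $O(\log M)$ in both time and accuracy. The reduction applies to every independent time-invariant noise, every norm and every bounded record set.
- For Gaussian noise and records in a norm ball, we determine the worst-case learning error up to an absolute constant, for every norm, network and choice of sensors. Completing the record first attains it.
- We give a one-observation example with a gap of order $\sqrt M$. Thus the first result needs its extra time, and the second fails if only the noise mean and covariance are prescribed.

The lower bounds concern the worst loss in the class. A particular loss can be much easier.

Section II defines the problem and Section III describes our two constructions. Section IV states the theorems, which Section V proves. Section VI evaluates the bounds on FINE's test setting. Section VII discusses earlier work and Section VIII concludes.

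## II. System Model and Problem Formulation

### A. System Model

The network is an undirected graph with hop distance $d(j,k)$. The unknown record $y$ lies in a known nonempty bounded set $\mathcal Y\subset\mathbb R^M$. In round $i=1,2,\dots$, node $j$ observes

$$x_j(i)=H_jy+\varepsilon_j(i).$$

We assume (A.1) throughout, and (A.2) only where stated.

**(A.1) Noise:** The noises are independent across nodes and rounds, and the law of $\varepsilon_j(i)$ depends only on $j$. These laws, the matrices $H_j$ and the graph are known.

**(A.2) Gaussian noise:** $\varepsilon_j(i)\sim N(0,S_j)$ with $S_j$ positive definite.

Information travels one hop per round. The *view* of node $k$ at time $T$ consists of all $x_j(i)$ with $i+d(j,k)\le T$. A *rule* is a possibly randomized function of the view. This covers every distributed algorithm, whatever its message size. Splitting time into blocks shows that the view at time $mT$ contains $m$ independent copies of the view at time $T$.

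We fix an arbitrary norm $\|\cdot\|$ on records, with closed balls $B(y,r)$. The Euclidean norm is $|\cdot|$, and $G$ is a standard Gaussian vector with law $\mu$.

### B. Problem Formulation

A loss $f:\Theta\times\mathbb R^M\to\mathbb R$ is *admissible* if $\Theta$ is a compact interval, $f$ is convex and 1-Lipschitz in $\theta$, and $f$ is 1-Lipschitz in $y$ for $\|\cdot\|$. Lipschitz dependence on the record is also used in [1, Lemma 3]. All nodes hold the same known loss, so our lower bounds also apply when losses may be private. Write

$$\operatorname{gap}_f(\theta,y)=f(\theta,y)-\min_{\theta'\in\Theta}f(\theta',y).$$

**Definition 1.** *The completion error $\mathsf{Rec}_k(T)$ is the infimum of all $r$ for which some rule $\hat y$ satisfies*

$$\mathbb P_y[\|\hat y-y\|\le r]\ge3/4\quad\text{for all }y\in\mathcal Y.$$

*The error $\mathsf{Learn}_k(T;f)$ is defined in the same way with $\operatorname{gap}_f(\hat\theta,y)$ in place of $\|\hat y-y\|$. The learning error $\mathsf{Learn}_k(T)$ is its supremum over admissible $f$.*

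The rule may be tailored to $f$. The two-stage approach minimizes $f(\cdot,\hat y)$ and has gap at most $2\|\hat y-y\|$. Hence

$$\mathsf{Learn}_k(T)\le2\,\mathsf{Rec}_k(T).\tag{1}$$

Our question is how far (1) is from equality. With an $M$-dimensional parameter the loss $\|\theta-y\|$ would make the question trivial. This is why $\theta$ is a scalar.

For a 1-Lipschitz function $g$, we use the admissible loss

$$f_g(\theta,y)=\max\{g(y)-\theta,\ \theta\}=\tfrac12g(y)+\left|\theta-\tfrac12g(y)\right|.\tag{2}$$

We always choose $\Theta$ to contain $g(\mathcal Y)/2$. The gap is then $|\theta-g(y)/2|$.

### C. Design Insights

*1) General noise:* A learner can test between any two well-separated sets of records. By running many tests on the same data, it can identify one of arbitrarily many separated cells. We maintain a distribution over candidate records and use it to draw such cells at random. If it puts mass $p$ near the truth, one batch of data raises this mass to a constant times $\sqrt p$. The meaning of "near" weakens only additively. Starting from $p=e^{-O(M)}$, we need $O(\log M)$ batches.

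*2) Gaussian noise:* A norm is a maximum of linear functionals. We retain a sparse random family of them, whose maximum is much smaller on a typical Gaussian record. We then draw records whose maximizing functional was retained. If the family is thinned correctly at every scale, observation noise hides this conditioning.

## III. Algorithms

Both constructions are proof devices, and neither is computationally efficient.

### A. Record Recovery from Learners

Fix $k$, $T$ and $\Delta>4\,\mathsf{Learn}_k(T)$. A *batch* is a collection of independent copies of the time-$T$ view. Let $\mathcal N$ be a maximal subset of $\mathcal Y$ with pairwise distances greater than $\Delta$. It is finite, and a comparison of volumes gives

$$1\le\#\big(\mathcal N\cap B(y,\Delta)\big),\qquad\#\big(\mathcal N\cap B(y,2\Delta)\big)\le5^M\qquad(y\in\mathcal Y).\tag{3}$$

**Decode$(A_1,\dots,A_m;\eta)$.** The inputs are subsets of $\mathcal Y$ at mutual distance at least $\Delta$, and $\eta\in(0,1)$. Take one batch of $\lceil8\ln(4/\eta)\rceil$ views. For each $I\subset\{1,\dots,m\}$ set

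$$g_I(z)=\min\Big\{\Delta,\ \operatorname{dist}\Big(z,\bigcup_{i\in I}A_i\Big)\Big\},$$

where the distance to the empty set is infinite. On each view, run a rule for $f_{g_I}$ whose gap is below $\Delta/4$ with probability at least $3/4$. Answer "the index lies in $I$" if most outputs are below $\Delta/4$. Return an index that agrees with the largest number of the $2^m$ answers.

**Sharpen$(Q,r,b)$.** The inputs are a fully supported probability measure $Q$ on $\mathcal N$, a radius $r\ge\Delta$ and an integer $b\ge1$. Order $\mathcal N$ by independent exponential clocks with rates $Q(c)$. Independently draw $a$ uniformly from $\{0,\dots,b-1\}$. For the resulting pair $\omega=(\prec,a)$, define the cells

$$A_c^\omega=\{z\in\mathcal Y:\ \|z-c\|\le r+a\Delta,\ \ \|z-c'\|>r+(a+1)\Delta\ \text{ for all }c'\prec c\}.$$

By the triangle inequality, these cells are at mutual distance at least $\Delta$. For each of the finitely many values of $\omega$, run Decode on its cells with $\eta=0.01$, always using **the same** batch. With these outputs fixed, let $\tilde Q$ be the law of the decoded center as $\omega$ varies. Return $(Q+\tilde Q)/2$.

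> **Algorithm 1: Record recovery**
>
> **Start:** An integer $s\ge1$. Set $b=\lfloor2M^{1/s}\rfloor$, $r_i=(2+ib)\Delta$ and $\beta=e^{-33}$. Each call to Sharpen uses a fresh batch.
>
> 1. Let $Q_0=\text{Sharpen}(\text{uniform on }\mathcal N,\Delta,1)$.
> 2. For $i=1,\dots,2s$, let $Q_i=\text{Sharpen}(Q_{i-1},r_{i-1},b)$.
> 3. Put $r=r_{2s}$. Call $c\in\mathcal N$ *heavy* if $Q_{2s}(B(c,r+\Delta))\ge\beta$. Choose a maximal set $\mathcal L$ of heavy points with pairwise distances greater than $2(r+\Delta)$.
> 4. On one fresh batch, for each $c\in\mathcal L$, run Decode with $\eta=\beta/20$ on the sets $\{z\in\mathcal Y:\|z-c\|\le2r+3\Delta\}$ and $\{z\in\mathcal Y:\|z-c\|\ge2r+4\Delta\}$.
> 5. Return any $c$ for which the first set was chosen, or an arbitrary point if there is none.

### B. Tree Thinning

For a finite set $U\subset\mathbb R^M$, write $h_U(z)=\max_{u\in U}\langle u,z\rangle$. Let $u(z)$ be the maximizer, with ties broken in a fixed order, and let $\pi$ be the law of $u(G)$. Let $(\mathcal A_j)$ be partitions of $U$ that attain $\gamma_2(U)$, as defined in Appendix A.

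> **Algorithm 2: Tree thinning**
>
> **Start:** An integer $\ell\ge1$. Put $n_{-1}=1$ and $n_i=2^{2^{i+3}}$ for $i\ge0$. Generation $-1$ is a single root with label $U$.
>
> 1. For $i=0,1,\dots$, give each vertex of generation $i-1$ exactly $n_i/n_{i-1}$ children. Label the children independently. A child of a vertex labeled $A$ gets the label $A'\in\mathcal A_{\ell+i}$, $A'\subset A$, with probability $\pi(A')/\pi(A)$.
> 2. Stop after the first generation $i$ for which $\mathcal A_{\ell+i}$ consists of singletons. Write $\{u_v\}$ for the label of a leaf $v$.
> 3. Return the set $U'$ of all $u_v$, and the average $\nu$ over leaves of the measures $\mu(\,\cdot\mid u(G)=u_v)$.

## IV. Main Results

### A. General Noise

**Theorem 1.** *There is an absolute integer constant $C_1$ such that, under (A.1), for every network, norm, bounded $\mathcal Y$, node $k$ and integers $T,s\ge1$,*

$$\mathsf{Rec}_k(C_1sT)\le64\,s\,M^{1/s}\,\mathsf{Learn}_k(T).$$

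*In particular, $s=\lceil\ln(2M)\rceil$ loses a factor $O(\ln(2M))$ in both time and accuracy.*

**Remark:** The proof uses only $C_1s$ independent views and the counts (3). It therefore applies to any statistical model indexed by a totally bounded metric space, with any $M\ge1$ for which those counts hold.

For Gaussian noise and convex record sets, the extra time can be exchanged for accuracy.

**Corollary 1.** *There is an absolute constant $C_2$ such that, under (A.1)–(A.2), for every norm and bounded convex $\mathcal Y$,*

$$\mathsf{Rec}_k(T)\le C_2\ln^{3/2}(2M)\,\mathsf{Learn}_k(T).$$

### B. Gaussian Noise

Under (A.2), define

$$J_k(T)=\sum_j\big(T-d(j,k)\big)_+\,H_j^{\top}S_j^{-1}H_j,\qquad w_k(T)=\mathbb E\big\|J_k(T)^{-1/2}G\big\|.$$

We set $w_k(T)=\infty$ if $J_k(T)$ is singular.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, under (A.1)–(A.2) and with $\mathcal Y=B(0,R)$, for every network, norm, node $k$ and time $T$,*

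$$c_0\min\{R,w_k(T)\}\le\mathsf{Learn}_k(T)\le2\,\mathsf{Rec}_k(T)\le8\min\{R,w_k(T)\}.$$

*The lower bound holds for a piecewise linear loss that is jointly convex in $(\theta,y)$. This loss may depend on the instance, on $k$ and on $T$.*

### C. A Separation

**Theorem 3.** *For every even $M\ge72$ there is a one-node instance with $H$ the identity, the Euclidean norm, a compact convex $\mathcal Y$, and zero-mean noise of identity covariance, such that*

$$\mathsf{Learn}(1)\le30\qquad\text{and}\qquad\mathsf{Rec}(1)\ge\sqrt{M/8}.$$

In this example two observations determine the record almost surely. It separates the two tasks at equal time only.

## V. Proof of Theorems

The three lemmas in this section are proved in Appendix B.

### A. Proof of Theorem 1

**Lemma 1.** *If $y\in A_i$, then Decode returns $i$ with probability at least $1-\eta$.*

**Lemma 2.** *The output $Q'$ of Sharpen$(Q,r,b)$ satisfies $Q'\ge Q/2$. For every $y\in\mathcal Y$, with probability at least $0.98$,*

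$$Q'(B(y,r+b\Delta))\ge\frac14\left(\frac{Q(B(y,r))}{Q(B(y,r+b\Delta))}\right)^{1/b}.\tag{4}$$

*Proof of Theorem 1:* Fix $y\in\mathcal Y$, run Algorithm 1, and put $L_i=-\ln Q_i(B(y,r_i))$. By (3) and (4), with probability at least $0.98$,

$$L_0\le M\ln5+\ln4\le3M.$$

Call iteration $i\ge1$ successful if (4) holds in it. This has conditional probability at least $0.98$ given the past. Set $\alpha_i=1/b$ on success and $\alpha_i=1$ otherwise. In either case Lemma 2 gives $L_i\le\alpha_iL_{i-1}+\ln4$. Therefore

$$L_{2s}\le L_0\prod_{i=1}^{2s}\alpha_i+\Gamma\ln4,\qquad\Gamma=\sum_{j=1}^{2s}\ \prod_{i=j+1}^{2s}\alpha_i.$$

Note that $b\ge\max\{2,M^{1/s}\}$. The expected number of unsuccessful iterations is at most $0.04s$. With probability at least $0.96$ there are thus at least $s$ successes, and then $\prod_i\alpha_i\le1/M$.

Each $\alpha_i$ has conditional mean at most $0.51$, so $\mathbb E\Gamma\le1/0.49<2.1$. Hence $\Gamma\le21$ with probability at least $0.9$. Combining the three events, with probability at least $0.84$,

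$$L_{2s}\le3+21\ln4<33.$$

On this event $Q_{2s}(B(y,r))\ge\beta$, so any net point within $\Delta$ of $y$ is heavy. By maximality, some point of $\mathcal L$ lies within $2r+3\Delta$ of $y$. The balls $B(c,r+\Delta)$, $c\in\mathcal L$, are disjoint, so $\#\mathcal L\le1/\beta$.

By Lemma 1 and a union bound, except with probability $0.05$, step 4 accepts every $c\in\mathcal L$ within $2r+3\Delta$ of $y$ and rejects every $c$ at distance at least $2r+4\Delta$. With probability at least $0.79$, the final error is therefore at most

$$2r+4\Delta=(8+4sb)\Delta\le16sM^{1/s}\Delta.$$

The algorithm uses $2s+2$ batches, each of size bounded by an absolute constant. So $C_1s$ views suffice. Letting $\Delta$ decrease to $4\,\mathsf{Learn}_k(T)$ finishes the proof. ∎

*Proof of Corollary 1:* Take $s=\lceil\ln(2M)\rceil$ and $m=C_1s$, and fix $y_0\in\mathcal Y$. Write the view as $V=\mathbf Hy+\varepsilon$. Put $V_1=V-\mathbf Hy_0$, and let $V_2,\dots,V_m$ be independent simulated copies of $\varepsilon$.

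Choose an orthogonal $m\times m$ matrix $O$ whose first column has all entries $m^{-1/2}$. By Gaussian rotation invariance, the vectors $\mathbf Hy_0+\sum_jO_{ij}V_j$, $1\le i\le m$, are independent views of the record

$$y'=y_0+(y-y_0)/\sqrt m.$$

Convexity gives $y'\in\mathcal Y$. Apply Algorithm 1 to estimate $y'$ and invert this affine map. The error is multiplied by $\sqrt m$, and $M^{1/s}\le e$. ∎

### B. Proof of Theorem 2

For a probability measure $\nu$, let $\nu_\rho$ be the law of $\rho Z+\sqrt{1-\rho^2}\,G$, where $Z\sim\nu$ is independent of $G$. Thus $\mu_\rho=\mu$. Let $\kappa\ge1$ be the constant in Appendix A.

**Lemma 3.** *Put $\rho=2^{-\ell/2}$, $W=\int h_U\,d\mu$ and $\sigma=\max_{u\in U}|u|$. Every output $(U',\nu)$ of Algorithm 2 satisfies*

1. *$h_{U'}=h_U$ almost surely under $\nu$;*
2. *$\int h_{U'}\,d\mu\le9\kappa\sigma+3\kappa^2\rho W$.*

*On average over the algorithm's choices, $\mathbb E\nu=\mu$ and $\mathbb E\,\mathrm{TV}(\nu_\rho,\mu)\le1/15$.*

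*Proof of Theorem 2:* Write $J=J_k(T)$ and $w=w_k(T)$. The estimate $0$ has error at most $R$. If $J$ is invertible, weighted least squares returns $y+\xi$ with $\xi\sim N(0,J^{-1})$, and $\mathbb P[\|\xi\|>4w]\le1/4$. Together with (1), this proves the upper bounds.

For the lower bound we use (2) with $\Theta=[-R/2,R/2]$. If $J$ is singular, take $z\in\ker J$ with $\|z\|=R$. Let $g$ be a linear functional of dual norm one with $g(z)=R$. The records $\pm z$ give identically distributed views and have minimizers $\pm R/2$. Hence $\mathsf{Learn}_k(T)\ge R/2$.

Now let $J$ be invertible. The least-squares residual is independent of $y+\xi$, and its law does not depend on $y$. The view can therefore be simulated from $y+\xi$. If $w>R$, replace $\xi$ by $(R/w)\xi$, which only helps the learner. So we may assume $w\le R$. After a linear change of coordinates, which also changes the norm, the observation is $X=y+\xi$ with $\xi\sim\mu$.

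Let $U$ be a finite $\frac12$-net of the dual unit ball, in the dual norm. Then $\frac12\|z\|\le h_U(z)\le\|z\|$. With $W$ and $\sigma$ as in Lemma 3, we have $w/2\le W\le w$.

*Case 1: $W\le72\kappa\sigma$.* Choose $u\in U$ with $|u|=\sigma$, and put $z=u/\sigma$ and $g=\langle u,\cdot\rangle$. Conditioning on $\langle G,z\rangle$ and applying Jensen's inequality gives $w\ge\sqrt{2/\pi}\,\|z\|$. So the records $\pm z/2$ lie in $\mathcal Y$.

Their observation laws are at total variation distance less than $0.4$, and their minimizers are $\pm\sigma/4$. No rule can have gap below $\sigma/4$ with probability $3/4$ under both. Thus $\mathsf{Learn}_k(T)\ge\sigma/4\ge w/(576\kappa)$.

*Case 2: $W>72\kappa\sigma$.* Let $\ell$ be the least integer with $3\kappa^2\rho\le1/8$. Then $\rho\le1/24$ is an absolute constant, and Lemma 3 gives $\int h_{U'}\,d\mu\le W/4$.

Both $h_U$ and $h_{U'}$ are $\sigma$-Lipschitz for the Euclidean norm. By the Poincaré and Chebyshev inequalities, each differs from its mean by more than $W/4$ with $\mu$-probability at most $16/72^2<0.01$. Let

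$$E=\{|h_U-W|\le W/4\}.$$

Since $\mathbb E\nu(E^c)=\mu(E^c)<0.01$, we can fix an output of Algorithm 2 with

$$\mathrm{TV}(\nu_\rho,\mu)+\nu(E^c)<0.08.\tag{5}$$

The event $E'=E\cap\{h_{U'}\le W/2\}$ has $\mu(E')\ge0.98$.

Set $g=h_{U'}$ and $\lambda=\rho/\sqrt{1-\rho^2}$. Consider two priors $y=\lambda Z$, one with $Z\sim\nu$ and one with $Z\sim\mu$. Under them, $\sqrt{1-\rho^2}\,X$ has laws $\nu_\rho$ and $\mu$ respectively. If $Z\in E$, then $\|y\|\le\frac52\lambda W\le w$, so $y\in\mathcal Y$.

- Under the first prior, on $E$, the minimizer $g(y)/2$ is at least $3\lambda W/8$.
- Under the second prior, on $E'$, it is at most $\lambda W/4$.

Suppose a rule has gap below $\lambda W/16$ with probability at least $3/4$ for every $y\in\mathcal Y$. The event $\{\hat\theta>5\lambda W/16\}$ then has probability at least $3/4-\nu(E^c)$ under the first prior, and at most $0.27$ under the second. This contradicts (5). Hence

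$$\mathsf{Learn}_k(T)\ge\lambda W/16\ge\rho w/32.$$

In every case $g$ is a maximum of finitely many linear functions, so $f_g$ is piecewise linear and jointly convex. ∎

### C. Proof of Theorem 3

*Proof:* Put $D=M/2$. Let $\mathcal Y$ be a Euclidean ball of large radius in $\mathbb R^D\times\{0\}$, a subspace that we identify with $\mathbb R^D$. The noise is $(\varsigma v,v)$, where $v\sim N(0,I_D)$ and $\varsigma$ is an independent uniform sign. It has mean zero and identity covariance.

Define the decoy $y'=y+2\varsigma v$, whose law is $N(y,4I_D)$. The observation is

$$\Big(\frac{y+y'}2,\ \varsigma\,\frac{y'-y}2\Big),$$

and $\varsigma$ is independent of $y'$. It therefore reveals exactly the unordered pair $\{y,y'\}$.

*Completion.* Draw $y$ uniformly from $\mathcal Y$. For a large enough radius, $y'\in\mathcal Y$ with probability at least $0.9$. Chebyshev's inequality gives

$$\mathbb P\big[|y-y'|<\sqrt D\big]=\mathbb P\big[|v|^2<D/4\big]\le\frac{32}{9D}<0.1.$$

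On the event $\{y'\in\mathcal Y,\ |y-y'|\ge\sqrt D\}$, the two points are exchangeable. A ball of radius less than $\sqrt D/2$ contains at most one of them. Every rule thus fails at such a radius with probability at least $0.4$.

*Learning.* Fix an admissible $f$, and put $t=5$ and $\eta=10e^{-t^2/4}$. We first show that for every $m\in\mathbb R^D$ there is a $\theta_0$ with

$$\mathbb P[\operatorname{gap}_f(\theta_0,Y)>6t]\le\eta,\qquad Y\sim N(m,2I_D).\tag{6}$$

Let $\theta_0$ minimize $\bar f(\theta)=\mathbb Ef(\theta,Y)$, with minimum value $a$. Let $\theta_2$ be the largest point of $\Theta$ with $\bar f\le a+2t$, and let $\theta_1=(\theta_0+\theta_2)/2$. Define two points to the left of $\theta_0$ in the same way. By Gaussian concentration, with probability at least $1-\eta$ the function $F=f(\cdot,Y)$ is within $t$ of $\bar f$ at all five points.

On that event $F(\theta_0)\le a+t$, $F(\theta_1)\ge a-t$, and $F\le a+3t$ on $[\theta_0,\theta_2]$. For $\theta$ in this interval, convexity gives

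$$F(\theta)\ge2F(\theta_1)-F(2\theta_1-\theta)\ge a-5t.$$

If $\theta_2$ is not the right endpoint of $\Theta$, then $F(\theta_2)\ge a+t\ge F(\theta_0)$, so $F$ is nondecreasing beyond $\theta_2$. The left side is symmetric. This proves (6).

Say that two records *conflict* if no $\theta$ has gap at most $6t$ for both. For a set $S\subset\mathbb R^D$ of finite volume, let $q_S(y)$ be the probability that the decoy of $y$ lies in $S$ and conflicts with $y$.

Let $Y,Y'$ be independent with law $N(m,2I_D)$. If they conflict, at least one of them lies in the exceptional event of (6). The convolution of two $N(0,2I_D)$ densities is the $N(0,4I_D)$ density, so

$$\int_Sq_S(y)\,dy=\int\mathbb P[Y,Y'\in S\text{ and they conflict}]\,dm\le\int2\eta\,\mathbb P[Y\in S]\,dm=2\eta\operatorname{vol}(S).$$

Set $S_0=\mathcal Y$ and $S_{j+1}=\{y\in S_j:q_{S_j}(y)>4\eta\}$. The last display gives $\operatorname{vol}(S_{j+1})\le\operatorname{vol}(S_j)/2$. Since $q_S\le\operatorname{vol}(S)$ everywhere, $S_j$ is eventually empty. Define the *rank* of $y$ as the last $j$ with $y\in S_j$, and as $-1$ outside $\mathcal Y$.

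The rule is as follows. If the two candidates do not conflict, output the smallest $\theta$ with gap at most $6t$ for both. Otherwise output the smallest minimizer for a candidate of highest rank.

Suppose the true record has rank $j$. The rule can have gap above $6t=30$ only if the decoy conflicts with it and lies in $S_j$. This has probability $q_{S_j}(y)\le4\eta<1/4$. ∎

## VI. Evaluation on FINE's Test Setting

We evaluate Theorem 2 analytically on the sensing model simulated in [1]. There are $M$ nodes, and node $j$ sees the $j$-th entry with standard Gaussian noise. Take $R=1$, a connected graph, and $T$ at least twice its diameter. Then $\frac T2I\preceq J_k(T)\preceq TI$. For the Euclidean norm this gives

$$\mathsf{Learn}_k(T)=\Theta\big(\min\{1,\sqrt{M/T}\}\big),$$

whatever the spectral gap. For the maximum norm, $M$ is replaced by $\ln(2M)$.

Theorems 4 and 5 of [1] state a bound of order $\ln(T\sqrt M)/(\sqrt T(1-\sigma_2))$, where $1-\sigma_2$ is the spectral gap. Their hypothesis on the record controls only its bias. Such a bound cannot hold for the gap at the true record. On the complete graph with $T=M$, every node has an unbiased record and this expression tends to zero, while the Euclidean learning error stays above a constant. The sampling term must reflect the error $\|\hat y-y\|$ itself, which is also the quantity appearing in the proof in [1].

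## VII. Related Work

FINE's first stage is a consensus-plus-innovations estimator. Kar and Moura [2] compare such estimators with centralized ones. Its second stage builds on Duchi, Agarwal and Wainwright [3], and Scaman et al. [4] give optimal Euclidean rates for that optimization problem. These works treat estimation and optimization separately.

The closest predecessors of Theorem 2 concern functionals of a Gaussian mean. Ibragimov, Nemirovskii and Khas'minskii [5] showed that efficient estimation requires smoothness. Koltchinskii and Zhilova [6] give upper bounds in arbitrary normed spaces, with matching lower bounds for the standard Euclidean model and under further structural conditions. The isotropic Euclidean rate in Section VI is thus essentially known. Theorem 2 needs no condition on the norm or the covariance, and its hard functional is convex.

Arguments with two composite priors were used for particular norms in [7], [8]. Recent work treats bias correction for smooth functionals in Banach spaces [9] and the limits of sample average approximation for linear losses [10].

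Building estimators from tests goes back to Le Cam [11] and Birgé [12]. In our setting, amplifying pairwise tests enough for a union bound over a local net costs a factor of order $M$ in time. Theorem 1 uses tests between unions of cells to reduce this to $\log M$, at a logarithmic cost in accuracy. We know of no earlier reduction with this guarantee.

Several ingredients are borrowed. The cells in Sharpen are a form of the random partitions of Calinescu, Karloff and Rabani [13], and the ratio-of-masses estimate follows Mendel and Naor [14]. Decode is unique decoding of a binary code, in the spirit of decision-to-search reductions such as [15]. Algorithm 2 adapts Wyner's soft covering [16], in its layered form [17], to Talagrand's partitions [18].

## VIII. Conclusion

For the worst non-smooth loss, there is little to gain by avoiding record completion, even when a single parameter is learned. The gain is at most logarithmic in time and accuracy for general noise satisfying (A.1). It is at most a constant for Gaussian noise on a norm ball. At equal time and for non-Gaussian noise, it can be of order $\sqrt M$.

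We have not shown that the logarithms in Theorem 1 and Corollary 1 are necessary. Whether both losses in Theorem 1 can be made independent of the dimension remains open.

## Appendix A

We use the following classical results.

**Majorizing measures** [18, Theorem 2.4.1]. For finite $U\subset\mathbb R^M$, let

$$\gamma_2(U)=\min\ \max_{u\in U}\sum_{j\ge0}2^{j/2}\operatorname{diam}A_j(u).$$

The minimum is over successively refining partitions $\mathcal A_j$ with $\#\mathcal A_0=1$ and $\#\mathcal A_j\le2^{2^j}$. Here $A_j(u)$ is the cell containing $u$, and diameters are Euclidean. Minimizing partitions eventually consist of singletons. There is an absolute constant $\kappa\ge1$ such that

$$\kappa^{-1}\gamma_2(U)\le\mathbb Eh_U(G)\le\kappa\gamma_2(U).$$

**Hypercontractivity** [19]. Let $G'=\rho G+\sqrt{1-\rho^2}\,\xi$ with $\xi\sim\mu$ independent of $G$. Then

$$\big\|\mathbb E[\varphi(G)\mid G']\big\|_{L^2}\le\|\varphi\|_{L^{1+\rho^2}(\mu)}.$$

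**Poincaré inequality and concentration** [20]. If $\varphi$ is $\sigma$-Lipschitz for the Euclidean norm, then $\operatorname{Var}\varphi(G)\le\sigma^2$ and

$$\mathbb P[|\varphi(G)-\mathbb E\varphi(G)|>t]\le2e^{-t^2/(2\sigma^2)}.$$

## Appendix B

### A. Proof of Lemma 1

Let $y\in A_i$. The minimizer $g_I(y)/2$ equals $0$ if $i\in I$, and $\Delta/2$ otherwise. Each view therefore gives the correct answer for $I$ with probability at least $3/4$. By Hoeffding's inequality, the majority is wrong with probability at most $\eta/4$.

By Markov's inequality, with probability at least $1-\eta$ fewer than a quarter of the $2^m$ answers are wrong. No independence between different sets $I$ is needed. Two distinct indices prescribe different answers for exactly half of the sets $I$. So $i$ is then the unique index with the largest agreement. ∎

### B. Proof of Lemma 2

The bound $Q'\ge Q/2$ holds by definition. Put $p_a=Q(B(y,r+a\Delta))$, which is positive by (3). Given $a$, the record $y$ lies in a cell exactly when the first center in $B(y,r+(a+1)\Delta)$ belongs to $B(y,r+a\Delta)$. This has probability $p_a/p_{a+1}$. By the inequality of arithmetic and geometric means, $y$ lies in a cell with probability

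$$p=\frac1b\sum_{a=0}^{b-1}\frac{p_a}{p_{a+1}}\ge\Big(\frac{p_0}{p_b}\Big)^{1/b}.$$

Consider the total weight of those $\omega$ for which $y$ lies in a cell but Decode errs. By Lemma 1 its expectation is at most $0.01p$. With probability at least $0.98$, it is at most $p/2$. A correctly decoded center lies in $B(y,r+b\Delta)$. That ball then has $\tilde Q$-mass at least $p/2$, which gives (4). ∎

### C. Proof of Lemma 3

If $u(z)=u_v$, then $h_U(z)=\langle u_v,z\rangle\le h_{U'}(z)\le h_U(z)$. This proves item 1.

At most $n_i=2^{2^{i+3}}$ cells of $\mathcal A_{\ell+i}$ meet $U'$. Partition $U'$ trivially at levels $0,1,2$, and by $\mathcal A_{\ell+i}$ at level $i+3$. These partitions are allowed in the definition of $\gamma_2(U')$, so

$$\gamma_2(U')\le2\sigma(1+\sqrt2+2)+2^{(3-\ell)/2}\gamma_2(U)\le9\sigma+3\rho\kappa W.$$

The upper bound in the majorizing measure theorem gives item 2.

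Each vertex of generation $i$ has label $A\in\mathcal A_{\ell+i}$ with probability $\pi(A)$. Applying this to the leaves gives $\mathbb E\nu=\mu$.

For a cell $A$ with $\pi(A)>0$, and $G'$ as in Appendix A, define

$$\Lambda_A(z)=\frac{\mathbb P[u(G)\in A\mid G'=z]}{\pi(A)}.$$

This is the density, relative to $\mu$, of $G'$ conditioned on $u(G)\in A$. Put $a=2\rho^2/(1+\rho^2)\le2^{1-\ell}$. Hypercontractivity and Hölder's inequality give

$$\sum_{A\in\mathcal A_{\ell+i}}\pi(A)\|\Lambda_A\|_{L^2(\mu)}^2\le\sum_A\pi(A)^{1-a}\le(\#\mathcal A_{\ell+i})^a\le2^{2^{i+1}},\tag{7}$$

where the sums omit cells of probability zero.

Let $\bar\Lambda_i$ be the average of $\Lambda_A$ over the labels in generation $i$, so $\bar\Lambda_{-1}=1$. Given all earlier generations, the functions attached to generation $i$ are independent. Each has its parent's function as its mean, and all parents have equally many children. Hence $(\bar\Lambda_i)$ is a martingale in $L^2(\mu)$. By conditional independence and (7),

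$$\mathbb E\|\bar\Lambda_i-\bar\Lambda_{i-1}\|_{L^2(\mu)}^2\le\frac{2^{2^{i+1}}}{n_i}=64^{-2^i}.$$

The last term $\bar\Lambda$ of the martingale is the density of $\nu_\rho$. Its increments are orthogonal, so

$$\mathbb E\,\mathrm{TV}(\nu_\rho,\mu)\le\frac12\Big(\mathbb E\|\bar\Lambda-1\|_{L^2(\mu)}^2\Big)^{1/2}\le\frac1{2\sqrt{63}}<\frac1{15}.\qquad∎$$
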